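# How Many Generalized Entropy Distances Determine a Partition?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Simovici and Jaroszewicz select splitting attributes by their distance $d_\beta$ to a target partition of an $n$-element set. We ask how many exact distances are needed to recover an arbitrary target with probability 2/3, when the attributes are drawn in advance from a suitable distribution. For every integer $\beta\ge2$, which includes the Gini index, the answer is $\Theta(\sqrt n\,\log^{3/2}n/\log\log n)$. For every non-integer rational $\beta>1$, and for all but countably many real $\beta>1$, it is $\Theta(\sqrt n\,\log n)$. No $\beta\geq 1$ does better, and the Shannon case $\beta=1$ requires $\Omega(n)$ distances.*

RÉSUMÉ. *Nous étudions le nombre de distances exactes $d_\beta$, à des attributs tirés à l'avance selon une loi convenable, qui permettent de retrouver avec probabilité 2/3 une partition quelconque de $n$ éléments. Ce nombre est $\Theta(\sqrt n\,\log^{3/2}n/\log\log n)$ pour tout entier $\beta\ge2$. Il est $\Theta(\sqrt n\,\log n)$ pour tout rationnel non entier $\beta>1$ et pour tout réel $\beta>1$ hors d'un ensemble dénombrable. Le cas de Shannon exige $\Omega(n)$ distances.*

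KEYWORDS: *generalized entropy, Gini index, metric, partition, query complexity*

MOTS-CLÉS : *entropie généralisée, indice de Gini, métrique, partition, complexité en requêtes*

## 1. Introduction

In [SIM 03] Simovici and Jaroszewicz extended the Shannon metric of López de Mántaras [MÁN 91] to a family of metrics $d_\beta$, $\beta\ge1$. Their tree builder judges each attribute by one number, its distance to the target partition. We show that these numbers can say much more about the target when $\beta>1$, and we determine how far this gain extends.

Let $A$ be a set with $n$ elements, $\mathsf{PART}(A)$ the set of its partitions, and $\iota_A$ the partition into singletons. The trace of $\pi$ on $C\subseteq A$ is denoted by $\pi_C$. For $\beta>1$ put $\mathcal H_\beta(\pi)=1-\sum_{B\in\pi}(|B|/|A|)^\beta$, and let $\mathcal H_1$ be the Shannon entropy. The conditional entropy and the metric of [SIM 03] are
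$$\mathcal H_\beta(\pi|\sigma)=\sum_{C\in\sigma}\frac{|C|}{n}\mathcal H_\beta(\pi_C),\qquad d_\beta(\pi,\sigma)=\mathcal H_\beta(\pi|\sigma)+\mathcal H_\beta(\sigma|\pi).$$
For $\beta>1$, knowing the distance is the same as knowing
$$S(\pi,\sigma)=n\bigl(2-d_\beta(\pi,\sigma)\bigr)=\sum_{B\in\pi}\sum_{C\in\sigma}|B\cap C|^\beta\bigl(|B|^{1-\beta}+|C|^{1-\beta}\bigr).\tag{1}$$

**Definition 1.1** A *locating scheme* of size $q$ consists of a random procedure and a decoder. The procedure produces partitions $\pi_1,\dots,\pi_q$, called *attributes*, without access to the target $\sigma$. The decoder receives the random choices and the exact values $d_\beta(\pi_i,\sigma)$. For every $\sigma\in\mathsf{PART}(A)$ it must return $\sigma$ with probability at least $2/3$. The least size of such a scheme is denoted by $Q_\beta(n)$. □

The running time of the decoder is not restricted. Throughout, $\beta$ is fixed, $n$ is large, logarithms are natural, and implied constants may depend on $\beta$.

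**Theorem 1.2** *For every integer $\beta\ge2$,*
$$Q_\beta(n)=\Theta\left(\frac{\sqrt n\,\log^{3/2}n}{\log\log n}\right).$$
*For every real $\beta>1$ we have $Q_\beta(n)=\Omega(\sqrt n\log n)$. Moreover,*
$$Q_\beta(n)=\Theta(\sqrt n\,\log n)$$
*for every non-integer rational $\beta>1$ and for all but countably many real $\beta>1$.*

A simple count gives $Q_1(n)=\Omega(n)$. The same count applies to the later metrics of [SIM 06], which use the weights $(|C|/n)^\beta$. Thus the gain comes from the linear weights chosen in [SIM 03].

The closest earlier work concerns coin weighing [ERD 63], reconstruction of graphs from edge counts [GRE 00], and reconstruction of a partition from the number of blocks that meet a chosen set [CHA 24, BLA 24]. In these models an answer has $O(\log n)$ bits, so a general partition needs $\Omega(n)$ queries. The entropy method behind our lower bounds is standard for such problems and for metric dimension (see [VAZ 26]). Prime numbers were used in [AGG 21] to extract labels from exact log-loss scores. There the querier chooses the coefficients freely. In (1) they are tied to block sizes that sum to $n$, and some of them belong to the unknown target. We know of no earlier sublinear bound for $d_\beta$.

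Section 2 proves the lower bounds. Sections 3 to 5 construct schemes that attain them.

## 2. Lower Bounds

Let $\mathcal M$ be the set of partitions of $A$ into two-element blocks, apart from one fixed singleton if $n$ is odd. Then $\log|\mathcal M|\sim\frac n2\log n$. Let $\sigma$ be uniform in $\mathcal M$, and write $\operatorname{Ent}$ for the Shannon entropy of a random variable. By Fano's inequality and subadditivity,
$$Q_\beta(n)\cdot\max_\pi\operatorname{Ent}\bigl(d_\beta(\pi,\sigma)\bigr)=\Omega(n\log n).\tag{2}$$

Fix $\pi$. Let $W_m$ be the total size of its blocks of size $m$, and let $X_m$ be the number of two-element blocks of $\sigma$ contained in a block of $\pi$ of size $m$. For $\beta>1$, Equality (1) gives
$$S(\pi,\sigma)=c_\pi+(2^\beta-2)\sum_mX_m\bigl(m^{1-\beta}+2^{1-\beta}\bigr),\tag{3}$$
where $c_\pi$ does not depend on $\sigma$. A given pair is a block of $\sigma$ with probability at most $1/(n-2)$. Since $W_m\geq m$ whenever $W_m\neq0$, we have
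$$\mathbb EX_m\le\frac{W_m(m-1)}{2(n-2)}\le\frac{W_m^2}{n},\qquad\sum_mW_m=n.$$
By comparison with the geometric distribution, a nonnegative integer variable $X$ with mean at most $\mu$ satisfies
$$\operatorname{Ent}(X)\le\log(1+\mu)+\mu\log(1+1/\mu)\le\min\{2\sqrt\mu,\ 1+\log(1+\mu)\}.\tag{4}$$

**Theorem 2.1** *For every $\beta>1$ we have $Q_\beta(n)=\Omega(\sqrt n\log n)$.*

**Proof.** By (3) and (4), the entropy of a distance is at most $\sum_m2W_m/\sqrt n=2\sqrt n$. Now apply (2). ∎

For integer $\beta$ the sum (3) loses information, because it is a sum of fractions. We group the denominators by their large prime factors, as in the study of subsums of the harmonic series [BLE 76].

**Theorem 2.2** *For every integer $\beta\ge2$ we have $Q_\beta(n)=\Omega(\sqrt n\,\log^{3/2}n/\log\log n)$.*

**Proof.** Put $\ell=\log n$, $u=\sqrt{n/\ell}$ and $v=\sqrt{n\ell}$, so that $n=uv$ and $v=u\ell$. The variable $\sum_mX_m$ has entropy at most $\ell$. By (2) and (3), it suffices to show that $\sum_mX_mm^{1-\beta}$ has entropy $O(u\log\ell)$.

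We have $1+W^2/n\le(1+\ell)(1+W^2/v^2)$, and $\log(1+x^2)\le x$ for $x\ge 0$. By (4), a nonnegative integer variable with mean at most $\Lambda W^2/n$, where $\Lambda\ge1$, therefore has entropy at most
$$1+\log\Lambda+\log(1+\ell)+W/v.\tag{5}$$
We divide the sizes $m$ into three groups and use Chebyshev's estimates for primes.

*Sizes $m>v$.* At most $u$ such sizes occur in $\pi$. By (5), the corresponding $X_m$ have total entropy $O(u\log\ell)$.

*Sizes $m\le v$ with no prime factor above $u$.* There are $O(u/\ell)$ primes up to $u$, and each contributes a factor of at most $v$ to the least common multiple of these sizes. This part of the sum lies in $[0,n]$ and has a fixed denominator of size $e^{O(u)}$. Its entropy is $O(u)$.

*Sizes $m\le v$ with a prime factor $p>u$.* This factor is unique, since $u^2>v$. Let
$$\Lambda_p=\operatorname{lcm}(1,\dots,\lfloor v/p\rfloor)^{\beta-1}=e^{O(v/p)},\qquad W^{(p)}=\sum_{a\le v/p}W_{pa}.$$
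The contribution of $p$ is determined by the nonnegative integer $\Lambda_p\sum_{a\le v/p}X_{pa}a^{1-\beta}$, whose mean is at most $\Lambda_p(W^{(p)})^2/n$. There are $O(u)$ primes up to $v$, and $\sum_pW^{(p)}\le n$. By (5), the total entropy is
$$O(u\log\ell)+O\Bigl(\sum_{u<p\le v}v/p\Bigr).$$
The last sum has $O(\log\ell)$ dyadic ranges, each contributing $O(v/\ell)=O(u)$. ∎

Next we allow each attribute to depend on the previous answers.

**Theorem 2.3** *An adaptive scheme with success probability $2/3$ needs $\Omega(\sqrt n)$ attributes if $\beta>1$, $\Omega(\sqrt{n\log n})$ if $\beta\ge2$ is an integer, and $\Omega(n)$ if $\beta=1$.*

**Proof.** Suppose that every attribute has at most $V$ possible answers on $\mathcal M$. Fixing the best random choices gives $V^q\ge\frac23|\mathcal M|$.

A partition has at most $\sqrt{2n}$ distinct block sizes, so (3) gives $\log V=O(\sqrt n\log n)$. By Landau's theorem [LAN 03], positive integers with sum $n$ have least common multiple $e^{O(\sqrt{n\log n})}$. For integer $\beta$ this gives $\log V=O(\sqrt{n\log n})$.

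Finally, $d_1(\pi,\sigma)=2\mathcal H_1(\pi\wedge\sigma)-\mathcal H_1(\pi)-\mathcal H_1(\sigma)$, where $\pi\wedge\sigma$ is the common refinement. On $\mathcal M$ this is determined by $\sum_mX_m$, so $V\le n$. ∎

The metrics of [SIM 06] are given by the last formula with $\mathcal H_\beta$ in place of $\mathcal H_1$, so they too need $\Omega(n)$ attributes.

For non-adaptive schemes, randomness is essential.

**Theorem 2.4** *Let $\beta\ge1$. If the distances to fixed attributes $\pi_1,\dots,\pi_q$ determine every partition of $A$, then $q=\Omega(n/\log n)$.*

**Proof.** Fix distinct $a,b\in A$. Consider the set $A$ and the at most $2q$ blocks of the attributes that contain $a$ or $b$. If $(n+1)^{2q+1}<2^{n-2}$, two distinct subsets of $A-\{a,b\}$ meet each of these sets in equally many elements. Removing their common part gives disjoint nonempty sets $X,Y$ with the same property. In particular, $|X|=|Y|$.

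Let $\sigma$ have the blocks $X\cup\{a\}$ and $Y\cup\{b\}$, and let $\tau$ have the blocks $X\cup\{b\}$ and $Y\cup\{a\}$. All other blocks are singletons. For every block of every $\pi_i$, the two intersection sizes are the same for $\sigma$ and $\tau$, up to order. Hence $d_\beta(\pi_i,\sigma)=d_\beta(\pi_i,\tau)$ for all $i$. ∎

## 3. Arithmetic Properties of Generalized Distances

To attain the lower bounds we read the contributions of many blocks from a single value of (1). For $\beta>1$ write
$$\varphi_1(t)=(t+1)^\beta-t^\beta,\qquad\varphi_2(t)=\varphi_1(t+1)-\varphi_1(t)>0.$$
For $b\in\{0,2,3,\dots\}$ let $G_b=\{x^b\mid x\in\mathbb Q_{>0}\}$. Thus $G_0=\{1\}$.

**Definition 3.1** A number $\beta>1$ is *free* if, for some such $b$, the following hold. The number $x^\beta$ is rational for $x\in G_b$, and $x_1^\beta,\dots,x_s^\beta$ are linearly independent over $\mathbb Q$ whenever $x_1,\dots,x_s\in\mathbb Q_{>0}$ lie in distinct cosets of $G_b$. □

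For free $\beta$, each coset determines a *line* $\mathbb Qx^\beta$, and the sum of these lines is direct. The exponent $\operatorname{ord}_p(x)$ of a prime $p$ in $x$ is constant modulo $b$ on each coset. No integer is free.

**Lemma 3.2** *Every non-integer rational $\beta>1$ is free, and so are all but countably many real $\beta>1$.*

**Proof.** Let $\beta=a/b$ in lowest terms. By Besicovitch's theorem [BES 40], for distinct primes $p_i$ the positive numbers $(\prod_ip_i^{e_i})^{1/b}$, $0\le e_i<b$, are linearly independent over $\mathbb Q$. Since $x\mapsto x^a$ permutes the cosets of $G_b$, the number $\beta$ is free.

For the second claim take $b=0$. There are countably many equations $\sum_ic_ix_i^\beta=0$ with nonzero rationals $c_i$ and distinct positive rationals $x_i$. By Rolle's theorem each has finitely many real solutions. ∎

From now on, $\beta$ is free or is an integer at least 2. Put $K=\lceil3\sqrt{n\log n}\rceil$. Let $P$ be the set of primes in $[K,3K/2]$ that are not of the form $y^2\pm1$. The prime number theorem gives $|P|\sim9n/K$. Since $K^2>n$, the size of a block is divisible by at most one member of $P$.

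For $p\in P$ we define an additive subgroup $\mathcal O_p$ of $\mathbb R$. For integer $\beta$ it consists of the rationals whose denominator is prime to $p$. For free $\beta$ it is the sum of the lines $\mathbb Qx^\beta$ with $\operatorname{ord}_p(x)=0$.

**Lemma 3.3** *Let $p\in P$, and let $t\geq 0$ and $s\geq 1$ be integers.*

*(a) If $t<p$ and $p\nmid s$, then $t^\beta s^{1-\beta}\in\mathcal O_p$.*

*(b) If $t\le p-3$, then $\varphi_2(t)p^{1-\beta}$ has order at least $p$, possibly infinite, in $\mathbb R/\mathcal O_p$.*

**Proof.** Part (a) is immediate. For integer $\beta$ we have $0<\varphi_2(t)\le\beta(\beta-1)p^{\beta-2}<p^{\beta-1}$, which gives (b). For free $\beta$, the number $\varphi_2(t)p^{1-\beta}$ is nonzero and lies in a sum of lines with $\operatorname{ord}_p\equiv-1\pmod b$. None of these lines belongs to $\mathcal O_p$. ∎

A very large block of the target may meet a block of an attribute in exactly $p$ elements. To allow for this, fix a positive integer $n_0$. Put $\mathcal N_p=\mathcal O_p$ for integer $\beta$. For free $\beta$ put
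$$\mathcal N_p=\mathcal O_p+\sum_{s\in P\cup\{n_0\},\ p\nmid s}\mathbb Q\,(p/s)^\beta.$$

**Lemma 3.4** *Let $p\in P$, and let $t,t'\geq0$ be integers.*

*(a) If $t<2p$, $s\in P\cup\{n_0\}$ and $p\nmid s$, then $t^\beta s^{1-\beta}\in\mathcal N_p$.*

*(b) If $t+t'\le p-1$ and $E=(\varphi_1(t')-\varphi_1(t))p^{1-\beta}$ belongs to $\mathcal N_p$, then $E$ is an integer and $|E|\le\beta-1$.*

**Proof.** Part (a) follows from the definitions. For integer $\beta$, part (b) holds because $0<\varphi_1(y)<\beta p^{\beta-1}$ for $0\le y\le p-1$.

Let $\beta$ be free. We show that $t=t'$, so that $E=0$. Suppose, by symmetry, that $t<t'$. Call $y\in\{1,\dots,p\}$ *hidden* if $(y/p)^\beta\in\mathcal N_p$. If $y<p$ is hidden, comparison of the exponents of $p$ shows that $b=2$ and that $ys$ is a square for some $s\in P\cup\{n_0\}$. Hence, for every hidden $y$, either $y\in P$ or $yn_0$ is a square. Two consecutive positive integers cannot satisfy the same one of these alternatives.

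Let $\psi(y)$ be obtained from $((y+1)^\beta-y^\beta)p^{1-\beta}$ by deleting the terms with hidden bases. By hypothesis, $\psi(t)=\psi(t')$. Consecutive positive integers lie in different cosets of $G_b$. Thus a positive component of $\psi(y)$ equals $(y+1)^\beta p^{1-\beta}$, and a negative component equals $-y^\beta p^{1-\beta}$. A nonzero value of $\psi$ therefore determines its argument, so $\psi(t)=\psi(t')=0$.

Since $t+1\le p/2<K$, neither $t$ nor $t+1$ is in $P$. It follows that $t=0$ and that $n_0$ is a square. Then one of $t',t'+1$ is in $P$ and the other is a square, contrary to the definition of $P$. ∎

## 4. Recovering the Large Blocks

Put $L=n^{0.85}$, and call a block *large* if it has more than $L$ elements. Write $C(x)$ for the block of $\sigma$ that contains $x$. The idea of this section is that, for a random set $R$, the number $|R\cap C(x)|$ is a fingerprint of $C(x)$.

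**Theorem 4.1** *There are $O(\sqrt{n\log n})$ random attributes, chosen in advance, whose distances to $\sigma$ allow one to find all large blocks of $\sigma$ with probability $1-o(1)$, uniformly in $\sigma$.*

**Proof.** *Representatives.* Choose a uniform set $Z\subseteq A$ of size $\lceil n^{0.2}\rceil$. With probability $1-o(1)$, every large block contains two elements of $Z$. Fix such a $Z$.

Use the attribute $\iota_A$ and, for every pair in $Z$, the attribute whose only non-singleton block is that pair. The two values of $S$ differ by $2(2^{1-\beta}-1)$, plus $(2^\beta-2)(2^{1-\beta}+|C|^{1-\beta})$ if the pair lies in a block $C$ of $\sigma$. These $O(n^{0.4})$ attributes reveal $\sigma_Z$, a representative of each large block, and the size of that block. If there is no large block, we are done. Otherwise let $n_0$ be the greatest block size.

It remains to decide whether $x\in C(z)$, for each $x\in A-Z$ and each representative $z$.

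*The attributes of one round.* Let $r=\lfloor n/(100K)\rfloor$. Group $P$ into disjoint pairs of consecutive members. There are at least $4n/K$ pairs, and their gaps sum to at most $K/2$. We can therefore select $r$ pairs $p_i<p_i'$ with $p_i'-p_i\le3\log n$.

Order $A-Z$ uniformly at random and cut the ordering into two halves. A round has two phases, in which the halves exchange roles. One half supplies, at fixed positions, disjoint sets $R_1',\dots,R_r'$ and subsets $R_i\subset R_i'$, with $|R_i|=p_i-1$ and $|R_i'|=p_i'-1$.

The other half is written row by row into an array with $r$ columns. An incomplete last row is filled from the same columns of the first row. Append $r$ copies of the first row. In the $i$-th copy, overwrite $|Z|$ cyclically consecutive entries, starting at column $i$, by the elements of $Z$ in a fixed order. Every element of $Z$ now occurs in every column. There are $O(n/r+r)=O(\sqrt{n\log n})$ rows, each with distinct entries.

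For each row $\mathbf a=(a_1,\dots,a_r)$ use two attributes. The first has the blocks $R_i\cup\{a_i\}$, the second has the blocks $R_i'\cup\{a_i\}$, and all other blocks are singletons. Let $T(\mathbf a)$ be the first value of $S$ minus the second. Put $t_i=|R_i\cap C(a_i)|$ and $t_i'=|R_i'\cap C(a_i)|$. By (1),
$$T(\mathbf a)=T_0+\sum_{i=1}^r\Bigl[\varphi_1(t_i)p_i^{1-\beta}-\varphi_1(t_i')(p_i')^{1-\beta}+\bigl(\varphi_1(t_i)-\varphi_1(t_i')\bigr)|C(a_i)|^{1-\beta}\Bigr],\tag{6}$$
where $T_0$ is the same for all rows of the phase.

*The vote.* Consider the phase in which $x$ is in the array. Let $\mathbf x$ be the first row containing $x$, let $j$ be its column, and put $p=p_j$. Let $\mathbf z$ be the row that has $z$ in column $j$. The round votes for $x\in C(z)$ if and only if $T(\mathbf z)-T(\mathbf x)\in\mathcal N_p$.

Each value of $j$ has probability $O(1/r)$. Given the position of $x$, the other elements are uniformly arranged. We first exclude two events.

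The first event is that some block $C$ with $|C|\le n/2$ has $|R_i'\cap C|+1\ge K$ for some $i$. Each such intersection has mean at most $(3/4+o(1))K$. By Hoeffding's inequality [HOE 63], the event has probability at most $nre^{-\Omega(K)}$.

The second event is that, for some entry $a_i$ of $\mathbf x$ or $\mathbf z$, the block $C=C(a_i)$ meets $R_i'-R_i$ and has size divisible by $p$. For any given block, $p$ divides its size with probability $O(1/r)$. Thus the blocks that meet $Z\cup\{x\}$ contribute $O(|Z|/r)$. Any other block $C$ must also occupy one of $O(r\log n)$ specified pairs of positions, so it contributes
$$O\left(\frac1r\min\Bigl\{1,\frac{r|C|^2\log n}{n^2}\Bigr\}\right)=O\left(\sqrt{\frac{\log n}{r}}\cdot\frac{|C|}{n}\right).$$
Summing over $C$, the second event has probability $O(n^{-0.2})$.

Outside these events, Lemmas 3.3(a) and 3.4(a) put every term of the sum in (6) into $\mathcal N_p$, except possibly $\varphi_1(t_j)p^{1-\beta}$. Hence, modulo $\mathcal N_p$,
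$$T(\mathbf z)-T(\mathbf x)\equiv E:=\bigl(\varphi_1(|R_j\cap C(z)|)-\varphi_1(|R_j\cap C(x)|)\bigr)p^{1-\beta}.$$
If $x\in C(z)$, then $E=0$ and the vote is correct. If $x\notin C(z)$, Lemma 3.4(b) shows that a wrong vote requires $E$ to be an integer with $|E|\le\beta-1$.

We bound the probability of this last condition, given only the position of $x$. The set $R_j$ is then a uniform $(p-1)$-subset of $A'=A-Z-\{x\}$. Let $s=|R_j-C(z)|$. For a small enough constant $\varepsilon>0$, the inequality $s\le\varepsilon p$ implies
$$E\ge\beta\bigl((1-\varepsilon-1/p)^{\beta-1}-(\varepsilon+1/p)^{\beta-1}\bigr)>\beta-1.$$
If $|A'-C(z)|\le\varepsilon|A'|/2$, then $s\le\varepsilon p$ with probability $1-e^{-\Omega(p)}$.

Otherwise, since $C(z)$ is large, $s$ is hypergeometric with variance $\Omega(pL/n)=\Omega(n^{0.35})$. Each of its values therefore has probability $O(n^{-0.175})$. Generate $R_j-C(z)$ as the first $s$ terms of an independent uniform ordering of $A'-C(z)$. For a fixed ordering, $E$ is strictly decreasing in $s$. So at most $2\beta$ values of $s$ satisfy the condition.

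In all cases, a vote is wrong with probability $O(n^{-0.175})$. The majority of 21 independent rounds is wrong with probability $O(n^{-1.9})$. There are at most $n^{1.15}$ pairs $(x,z)$, so all decisions are correct with probability $1-o(1)$. ∎

## 5. Separation by Random Attributes

We begin with a Littlewood–Offord inequality, proved by the usual Fourier argument (see [HAL 77]). Let $\zeta_1,\zeta_2,\dots$ be independent variables that take the values $-1,0,1$ with probabilities $1/8,3/4,1/8$.

**Lemma 5.1** *There is an absolute constant $c_0\in(0,1]$ such that, if $w_1,\dots,w_N$ are elements of an abelian group, each of order greater than $N$, then $\Pr(\sum_i\zeta_iw_i=0)\le(1+N)^{-c_0}$.*

**Proof.** Let $N\geq1$. Integrate over the characters $\chi$ of the group generated by the $w_i$. By Hölder's inequality, the probability is
$$\int\prod_i\Bigl(\tfrac34+\tfrac14\operatorname{Re}\chi(w_i)\Bigr)d\chi\le\prod_i\Pr\bigl((\zeta_1+\dots+\zeta_N)w_i=0\bigr)^{1/N}=\Pr(\zeta_1+\dots+\zeta_N=0).$$
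The last quantity is at most $3/4$ and is $O(N^{-1/2})$. ∎

Let $h\in\{K,\lceil\sqrt n\rceil\}$ and $r=\lfloor n/(100h)\rfloor$. Let $M=\{m_1,\dots,m_r\}$ be a set of distinct integers in $[h,3h/2]$. A *random $M$-attribute* is a uniform partition with one block $B_j$ of each size $m_j$, all other blocks being singletons.

We generate it by a pairing device, as in [KWA 19]. Successively choose uniform disjoint *cells* $U_1,\dots,U_r$ with $|U_j|=2m_j$. Divide each cell uniformly into pairs of *partners*. For each pair, a fair coin selects the member that enters $B_j$. The cells contain at most $0.03n$ elements in all.

Fix distinct partitions $\sigma,\tau$ with the same large blocks. A block is *private* if it belongs to exactly one of them. Two elements are *linked* if they are equal or lie in a common private block. Each element is linked to at most $2L$ elements. A *conflict* is a two-element set $f$ contained in a block of exactly one of $\sigma,\tau$. That block is private, and we denote it by $C_f$.

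Put $D=\lceil n^{0.05}\rceil$. Let $\Gamma$ be a nonempty set of conflicts which, viewed as a graph on $A$, has maximum degree at most $D$. Define
$$\lambda=|\Gamma|h^2/n^2=O(n^{0.05}\log n).$$
For an edge $f\in\Gamma$ contained in $U_j$, let $f^+$ consist of its ends and their partners. Call $f$ *clean* if:

**(C1)** $|f^+|=4$, and $f$ is the only pair of distinct linked elements in $f^+$;

**(C2)** $|C_f\cap U_j|<h$, and $C_f\cap U_j=f$ if $|C_f|\le2D$;

**(C3)** no element of $f^+$ is linked to an element of $g^+$, for any other edge $g\in\Gamma$ contained in $U_j$.

Let $N_j$ be the number of clean edges in $U_j$.

**Lemma 5.2** *For every $J\subseteq\{1,\dots,r\}$ with $|J|\ge r/2$,*
$$\mathbb E\prod_{j\in J}(1+N_j)^{-1/2}\le(1+\lambda)^{-r/48}.$$

**Proof.** Renumber the cells so that those in $J$ come first. Call step $j$ *live* if at least half of the edges of $\Gamma$ avoid the earlier cells. Condition on a history for which step $j$ is live.

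Let $X$ be the number of edges of $\Gamma$ in $U_j$, and let $\mu=\mathbb EX$. Then $\lambda\le\mu=O(\lambda)$. For disjoint edges, the events of lying in $U_j$ are negatively correlated. Each edge meets at most $2D$ others. Hence
$$\mathbb EX^2\le\mu^2+\mu\bigl(1+O(Dh/n)\bigr)\le\mu^2+2\mu.$$

Given $f\subseteq U_j$, condition (C1) fails with probability $O(1/h+L/n)$. By Markov's inequality, (C2) fails with probability $O(L/n+Dh/n)$.

For (C3), condition also on a set $f^+$ that satisfies (C1). Let $F$ be the set of at most $8L$ elements linked to an element of $f^+$. By (C1), no other edge is contained in $f^+$. The other edges are of three kinds.

- At most $4D$ edges meet $f^+$. Each lies in $U_j$ with probability $O(h/n)$.
- At most $8LD$ further edges meet $F$. Each lies in $U_j$ with probability $O(h^2/n^2)$.
- At most $nD$ edges remain. For each, the probability that it lies in $U_j$ and that one of its ends has a partner in $F$ is $O((h^2/n^2)(L/n))$.

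Altogether, $\mathbb EN_j\ge(1-\delta)\mu$, where $\delta=O(n^{-0.1}\log n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{N_j}{1+N_j}\ge\frac{(\mathbb EN_j)^2}{\mathbb E[N_j(1+N_j)]}\ge\frac{(1-2\delta)\mu}{\mu+3}.$$
Both $\delta$ and $\delta^2\mu$ tend to zero, so $(3+2\delta\mu)^2\le9+3\mu$. Therefore
$$\mathbb E\frac1{1+N_j}\le\frac{3+2\delta\mu}{3+\mu}\le(1+\mu/3)^{-1/2}\le e^{-\theta},\qquad\theta=\tfrac12\log(1+\lambda/3).$$

Now remove the conditioning. The live steps in $J$ form an initial segment, of length $\nu$ say. Let $Y=\prod_{j\le\nu}(1+N_j)^{-1}$. Successive conditioning gives $\mathbb E[Ye^{\theta\nu}]\le1$. By Cauchy–Schwarz again,
$$\mathbb EY^{1/2}\le\bigl(\mathbb Ee^{-\theta\nu}\bigr)^{1/2}.\tag{7}$$

Let $W$ be the sum of $\deg_\Gamma(a)/D$ over all elements $a$ of the cells, and let $w=|\Gamma|/(2D)$. If $\nu<|J|$, then $W\ge w$. On the other hand, $\mathbb EW\le0.12w$. Markov's inequality and the Chernoff bound, which holds for sampling without replacement [HOE 63], give
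$$\Pr(\nu<|J|)\le\min\{0.12,\ (0.12e)^w\}\le\tfrac12e^{-w/2}.$$
Put $y=\theta|J|$. Then $y\le\lambda r\le|\Gamma|h/n\le w/2$, and so
$$\mathbb Ee^{-\theta\nu}\le e^{-y}+\tfrac12e^{-y}(1-e^{-y})\le e^{-y}(1+y/2)\le e^{-y/2}.$$
By (7), the expectation in the statement is at most $e^{-y/4}$. Finally, $y\ge\frac r{12}\log(1+\lambda)$. ∎

**Theorem 5.3** *Let $\pi$ be a random $M$-attribute. Suppose that one of the following holds.*

*(a) $h=K$, $M\subseteq P$, and at least half of the members of $M$ divide no block size of $\sigma$ or $\tau$.*

*(b) $\beta$ is free, the members of $M$ are squarefree, and $|C_f|\le2D$ for every $f\in\Gamma$.*

*Then $\Pr\bigl(d_\beta(\pi,\sigma)=d_\beta(\pi,\tau)\bigr)\le(1+\lambda)^{-c_0r/96}$.*

**Proof.** Condition on the cells, the pairings, and all coins except those that govern the ends of clean edges. For a clean edge $f$ in $U_j$, let $\xi_f$ and $\eta_f$ indicate whether its two ends enter $B_j$. By (C1) and (C3), all these variables are independent fair bits.

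Only private blocks contribute to $\Delta=S(\pi,\sigma)-S(\pi,\tau)$. The contribution of the singletons of $\pi$ is an affine function of the bits. A private block contains at most one undecided element of $U_j$, unless it is $C_f$ for a clean edge $f$ in $U_j$. In that case its undecided elements in $U_j$ are exactly the ends of $f$. Since the sizes $|B_j|$ are fixed, (1) gives
$$\Delta=(\text{an affine function of }\xi,\eta)+\sum_fw_f\xi_f\eta_f,$$
where, for a clean edge $f$ in $U_j$,
$$w_f=\pm\varphi_2(t_f)\bigl(m_j^{1-\beta}+|C_f|^{1-\beta}\bigr),\qquad t_f=|(B_j\cap C_f)-f|.$$
The number $t_f$ is fixed by the conditioning, and $t_f\le h-3$ by (C2).

We use the decoupling argument of [COS 06]. Let $\xi',\eta'$ be independent copies of $\xi,\eta$. By two applications of Cauchy–Schwarz, $\Pr(\Delta=0)^4$ is at most the probability that $\Delta$ vanishes at all of $(\xi,\eta)$, $(\xi',\eta)$, $(\xi,\eta')$ and $(\xi',\eta')$. Taking the alternating sum gives
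$$\Pr(\Delta=0)^4\le\Pr\Bigl(\sum_fw_f\zeta_f=0\Bigr),\qquad\zeta_f=(\xi_f-\xi_f')(\eta_f-\eta_f').\tag{8}$$
The $\zeta_f$ are distributed as in Lemma 5.1.

In case (a), let $J$ be the set of $j$ such that $m_j$ divides no block size of $\sigma$ or $\tau$. For $j\in J$ and $p=m_j$, reduce the equation in (8) modulo $\mathcal O_p$. By Lemma 3.3, only the edges in $U_j$ remain, and their coefficients have order at least $p>N_j$.

In case (b), let $J=\{1,\dots,r\}$. By (C2) every $t_f$ is zero, so we may divide the equation by $\varphi_2(0)$. If $m$ is squarefree and $s/m\in G_b$ for a positive integer $s$, then $m$ divides $s$. Thus the numbers $m_j^{1-\beta}$ lie on distinct lines. Since $2D<h$, none of these lines contains a number $|C_f|^{1-\beta}$. The equation therefore implies, for each $j$, that a signed sum of the $\zeta_f$ with $f\subseteq U_j$ is zero.

In both cases we have one equation for each $j\in J$, and these equations involve disjoint sets of variables. Lemma 5.1 gives the conditional bound
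$$\Pr(\Delta=0)\le\prod_{j\in J}(1+N_j)^{-c_0/4}.$$
Take expectations, and apply Jensen's inequality and Lemma 5.2. ∎

**Theorem 5.4** *For every integer $\beta\ge2$ we have $Q_\beta(n)=O(\sqrt n\,\log^{3/2}n/\log\log n)$. For every free $\beta$ we have $Q_\beta(n)=O(\sqrt n\log n)$. Both bounds are attained by schemes that succeed with probability $1-o(1)$.*

**Proof.** Fix disjoint sets $M_1,\dots,M_{500}\subseteq P$, each with $\lfloor n/(100K)\rfloor$ members. If $\beta$ is free, also fix a set $M_0$ of squarefree sizes for $h=\lceil\sqrt n\rceil$. This is possible because squarefree integers have density $6/\pi^2$.

The scheme uses the attributes of Theorem 4.1 and, for each $M_i$, $q$ independent random $M_i$-attributes. The decoder first finds the large blocks. It then returns any partition that has exactly these large blocks and agrees with all the observed distances.

Let $\tau\ne\sigma$ have the same large blocks as $\sigma$. Choose a largest family of pairwise disjoint conflicts, and let $k\geq1$ be its size. Every conflict meets the set $X$ of their $2k$ ends, so $\sigma$ and $\tau$ have the same trace on $A-X$. To specify $\tau$, give $X$ and, for each $a\in X$, a representative of its block, chosen outside $X$ when possible. Thus at most $n^{4k}$ partitions $\tau$ have a given value of $k$. It suffices to show that each of them agrees with all distances with probability at most $n^{-5k}$.

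At most $2n/K$ members of $P$ divide a block size of $\sigma$ or $\tau$. Hence one of $M_1,\dots,M_{500}$ satisfies condition (a) of Theorem 5.3. We shall use the inequality $\log(1+ay)\ge a\log(1+y)$, valid for $0\le a\le1$ and $y\geq 0$.

*Integer $\beta$.* Let $\Gamma$ consist of the $k$ chosen conflicts. Then $\lambda\ge(k/n)\log n$. By Theorem 5.3(a), one attribute fails to separate $\sigma$ from $\tau$ with probability at most
$$\exp\left(-\Omega\Bigl(\frac{k\log\log n}{\sqrt{n\log n}}\Bigr)\right).$$
It is enough to take for $q$ a large constant times $\sqrt n\,\log^{3/2}n/\log\log n$.

*Free $\beta$.* Suppose first that at least $k/2$ of the chosen conflicts have $|C_f|\le2D$. Let them form $\Gamma$, and use $M_0$. Then $\lambda\ge k/(2n)$, and Theorem 5.3(b) bounds the failure probability of one attribute by $\exp(-\Omega(k/\sqrt n))$.

Otherwise, at least $k/4$ of the chosen conflicts have $|C_f|>2D$, with all these $C_f$ in the same one of the two partitions. Let $C$ be such a block, containing $k_C$ of these conflicts. The other partition cuts $C$ into pieces. We group the pieces into two sets $C',C''$ with
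$$k_C/2\le|C'|\le|C''|.$$
If one piece has at least $|C|/2$ elements, take it as $C''$, since each of the $k_C$ conflicts has an end outside it. If not, collect pieces until their total size first reaches $|C|/4$. Both sides then have at least $|C|/4\ge k_C/2$ elements.

Every pair with one end in $C'$ and one in $C''$ is a conflict, and $|C''|>D$. Join the $i$-th element of $C'$ to $D$ cyclically consecutive elements of $C''$, starting at the $i$-th. Doing this for every $C$ gives a graph $\Gamma$ with maximum degree $D$ and at least $kD/8$ edges. For $h=K$ we obtain $\lambda\ge(k/n)D$. By Theorem 5.3(a), the failure probability of one attribute is at most $\exp(-\Omega(k\sqrt{\log n}/\sqrt n))$.

In both subcases it is enough to take for $q$ a large constant times $\sqrt n\log n$. ∎

Theorem 1.2 follows from Theorems 2.1, 2.2 and 5.4 and Lemma 3.2.

## 6. Conclusions

The experiments of [SIM 03] use $\beta=1$, $1.5$, $2$ and $2.5$. These values fall into three different regimes, as Table 1 shows.

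| $\beta$ | Exact distances needed, $Q_\beta(n)$ |
|---|---|
| $1$ (Shannon) | $\Omega(n)$ |
| $2$ (Gini) | $\Theta(\sqrt n\,\log^{3/2}n/\log\log n)$ |
| $1.5$ and $2.5$ | $\Theta(\sqrt n\,\log n)$ |

**Table 1.** *Number of attributes that locate a target partition*

By Theorem 2.1, no fixed value of the parameter improves on the last row. By Theorem 2.3, adaptivity saves at most a logarithmic factor whenever $\beta$ is free or is an integer at least 2.

The upper bounds concern exact distances, and their decoder uses exhaustive search. If each distance is rounded to $w$ bits, counting shows that $\Omega(n\log n/w)$ attributes are necessary. We leave open efficient decoding, the exact order for adaptive schemes, and the order of $Q_\beta(n)$ for the countably many irrational $\beta$ that are not free.
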